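# The Smallest Adjoint Inclusion for Directionally Differentiable Value Functions in Planar Nonsmooth Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

For infinite-horizon optimal control problems with Lipschitz data and a Lipschitz value function, Sagara showed that the negative of some adjoint arc lies in Clarke's gradient of the value function at almost every time. We ask how far this set can be reduced. Under the same hypotheses, we prove the inclusion at every time for a subset of *critical slopes*, which need not be convex. Conversely, given a Lipschitz function and one of its *saddle slopes*, we construct a problem that has this function as its local value function on a time interval and forces every adjoint arc to select that slope. For one or two state variables and directionally differentiable value functions, the bounds coincide: a closed-valued subdifferential can replace Clarke's gradient if and only if it contains the critical slopes. This characterization fails without directional differentiability, and in dimension six or more. Dimensions three to five remain open.

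**Key Words:** Nonsmooth maximum principle; Infinite horizon; Value function; Adjoint inclusion; Nonconvex subdifferential.

**MSC2020:** 49K15, 49L20, 49J52.

## 1 Introduction

The adjoint variable of the maximum principle is interpreted as a shadow price through the identity $-p(t)=\nabla_xV(t,x_0(t))$, where $V$ is the value function and $x_0(\cdot)$ is an optimal arc. For Lipschitz data, Clarke and Vinter [7] proved that some adjoint arc satisfies
$$-p(t)\in\partial_xV(t,x_0(t))\quad\text{a.e.},\tag{1.1}$$
with Clarke's generalized gradient on the right (see also Vinter [18]). Sagara [14, Theorem 3.1] extended (1.1) to an infinite horizon. He also removed the exceptional times under additional convexity or upper semicontinuity assumptions [14, Corollary 3.2].

Subsequent work has taken two directions. One enlarges the class of problems; see Bettiol, Frankowska and Vinter [1] for state constraints, and Cannarsa and Frankowska [3] and Frankowska and Sagara [9] for the infinite horizon. The other obtains smaller sets from more regular data. Cannarsa, Frankowska and Scarinci [4] use Fréchet and proximal superdifferentials under regularity assumptions on the Hamiltonian. Khlopin [10] uses limiting superdifferentials for data differentiable in the state. We know of no earlier determination of which sets can appear in (1.1) under Lipschitz hypotheses alone.

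We study this question for arbitrary *rules*, that is, assignments of a closed set of slopes to each germ of a function. No convexity or calculus is required of a rule.

First, we prove an upper bound in every dimension. Under Sagara's hypotheses, (1.1) holds at every time with the set of critical slopes in place of Clarke's gradient (Theorem 3.1). Even for piecewise linear functions in the plane, this set can occupy an arbitrarily small fraction of the area of Clarke's gradient (Example 5.1).

Second, we prove a lower bound in every dimension. Each saddle slope of a Lipschitz function is forced by some problem with a unique optimal process (Theorem 4.1). Consequently, no point of Clarke's gradient can be discarded at a function that is concave in some variables and convex in the others. The limiting subdifferential, the limiting superdifferential and their union all fail in (1.1).

Our main result is that these bounds agree for directionally differentiable functions of at most two variables (Theorem 5.1). The smallest rule is then found by counting zeros on the unit circle. The Appendix shows that neither restriction can simply be dropped.

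Several ingredients have precedents. Critical slopes are a pointwise variant of criticality in the sense of the weak slope of Degiovanni and Marzocchi [8]. Subdifferentials based on topological criticality were introduced by Campa and Degiovanni [2] and by Vichery [17], who also computes a planar example by counting arcs on a circle. Perturbing the state along the optimal arc is the idea of Clarke and Vinter [7]. Their argument prices the perturbation by a support function and so produces a convex set. We use a fixed point argument instead, in the tradition of Warga [19] and Sussmann [16], together with an averaged adjoint equation of the kind used by Sturm [15].

## 2 Preliminary

Let $B$ and $\bar B$ be the open and closed unit balls of $\mathbb R^n$. We write $\partial g(x)$ for Clarke's gradient and $g^\circ(x;\cdot)$ for its support function. We use its upper semicontinuity, its mean value theorem and its description as the convex hull of limits of gradients (see Clarke [6, Chapter 2]).

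Let $\mathscr G_n$ be the set of germs at $0\in\mathbb R^n$ of Lipschitz functions with $g(0)=0$. Let $\mathscr G_n^{\rm d}$ consist of those germs for which $g'(y)=\lim_{\lambda\downarrow0}g(\lambda y)/\lambda$ exists for every $y$. In that case $g'$ is Lipschitz and positively homogeneous, and $g(y)=g'(y)+o(\|y\|)$.

**Definition 2.1.** A vector $q$ is *noncritical* for $g\in\mathscr G_n$ if there exists $\sigma>0$ with the following property. For every $R>0$ and all sufficiently small $h>0$, some continuous map $d:Rh\bar B\to h\bar B$ satisfies
$$g(y+d(y))-g(y)\ge\langle q,d(y)\rangle+\sigma h\quad\text{for every }y\in Rh\bar B.\tag{2.1}$$
The remaining vectors are the *critical slopes* of $g$. Their set is denoted by $\partial^\sharp g$.

If $\|q'-q\|\le\sigma/2$, the same maps satisfy (2.1) for $q'$ and $\sigma/2$. Hence $\partial^\sharp g$ is closed. If $q\notin\partial g(0)$, separation and the mean value theorem give (2.1) with $d\equiv hv$ for a fixed unit vector $v$. Thus
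$$\partial^\sharp g\subset\partial g(0).\tag{2.2}$$
Allowing only such constant maps would define the subdifferential of Michel and Penot [11]. The next result shows what variable maps achieve.

**Theorem 2.1.** *Let $g\in\mathscr G_n^{\rm d}$ and $\psi=g'-\langle q,\cdot\rangle$. If $0\notin\partial\psi(y)$ for every $y\neq0$, and $\{\psi>0\}$ is nonempty and contractible, then $q\notin\partial^\sharp g$.*

*Proof.* Every set $\{\psi>a\}$ is nonempty and contractible. For $a<0$ it is star-shaped about $0$. For $a\ge0$, the map $y\mapsto(y/\|y\|,\psi(y))$ identifies it with $(\{\psi>0\}\cap S^{n-1})\times(a,\infty)$.

Separation, upper semicontinuity and a finite partition of unity give a continuous $v:S^{n-1}\to\bar B$ and $c,\delta>0$ such that $\langle q',v(y)\rangle\ge c$ whenever $q'\in\partial\psi(y')$ and $\|y'-y\|\le\delta$. Let $Q=[-1/\delta,1/\delta]^n$. Outside the interior of $Q$, put $\eta(y)=y+v(y/\|y\|)$. Homogeneity and the mean value theorem give $\psi(\eta(y))\ge\psi(y)+c$ there.

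Triangulate $Q$ so that $\psi$ oscillates by less than $c$ on each simplex. For a simplex $\Delta$, let $a_\Delta$ be the maximum of $\psi$ over all simplices containing $\Delta$. Then $a_{\Delta'}\ge a_\Delta$ for each face $\Delta'$ of $\Delta$, and
$$\psi(y)\le a_\Delta<\psi(y)+c\quad\text{for }y\in\Delta.$$
In particular, $\eta(\Delta)\subset\{\psi>a_\Delta\}$ for simplices in the boundary of $Q$. By contractibility and induction on dimension, $\eta$ extends continuously to $Q$ with this inclusion holding for all simplices.

Since $Q$ is compact, there are $c',\Lambda>0$ such that $\psi(\eta(y))\ge\psi(y)+c'$ and $\|\eta(y)-y\|\le\Lambda$ on $\mathbb R^n$. The map $d(y)=(h/\Lambda)\eta(\Lambda y/h)-y$ takes values in $h\bar B$ and increases $\psi$ by at least $c'h/\Lambda$. As $g-g'=o(h)$ uniformly on $(R+1)h\bar B$, we obtain (2.1) with $\sigma=c'/(2\Lambda)$. □

## 3 Necessary Condition for Optimality

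We work in the setting of [14]. The functions $L$ and $f$ on $[0,\infty)\times\mathbb R^n\times\mathbb R^m$, the set $\Omega\subset[0,\infty)\times\mathbb R^n$ with sections $\Omega(t)$, and the graph of $U:[0,\infty)\rightrightarrows\mathbb R^m$ are Lebesgue $\times$ Borel measurable. The problem is
$$\begin{aligned}\min\ &\int_0^\infty L(t,x(t),u(t))\,dt\\ \text{s.t. }&\dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U(t)\quad\text{a.e.},\\ &x(0)=x_0,\quad x(t)\in\Omega(t)\quad\text{for every }t.\end{aligned}\tag{P}$$
A *process* on an interval consists of a locally absolutely continuous state and a measurable control obeying the differential equation and the two pointwise constraints. It is *admissible* if its running cost is integrable. The value $V(t,x)$ is the infimum of the cost over admissible processes on $[t,\infty)$ starting from $x$. Fix a minimizing process $(x_0(\cdot),u_0(\cdot))$.

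### 3.1 Maximum Principle with Critical Slopes

The following assumptions are those of [14, Hypothesis 3.1].

**Hypothesis 3.1.**

(i) For $(t,u)\in\operatorname{graph}U$, the maps $L(t,\cdot,u)$ and $f(t,\cdot,u)$ are Lipschitz on $\Omega(t)$ of ranks $k_L(t)$ and $k_f(t)$. Here $k_f$ is locally integrable and $k_L(t)\exp(\int_0^tk_f)$ is integrable.

(ii) An integrable function of $t$ bounds $|L(t,x_0(t),u)|$ for all $u\in U(t)$.

(iii) There are $\varepsilon,K>0$ such that, for every $t$, the ball $x_0(t)+\varepsilon B$ lies in $\Omega(t)$ and $V(t,\cdot)$ is Lipschitz of rank $K$ on it.

Put $H_P(t,x,u,p)=\langle p,f(t,x,u)\rangle-L(t,x,u)$. An *adjoint arc* is a locally absolutely continuous $p:[0,\infty)\to\mathbb R^n$ satisfying, almost everywhere,
$$-\dot p(t)\in\partial_xH_P(t,x_0(t),u_0(t),p(t)),\tag{3.1}$$
$$H_P(t,x_0(t),u_0(t),p(t))=\sup_{u\in U(t)}H_P(t,x_0(t),u,p(t)).\tag{3.2}$$
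Write
$$V_t(y)=V(t,x_0(t)+y)-V(t,x_0(t)),$$
and use the same symbol for the germ of this function at $0$.

**Theorem 3.1.** *Under Hypothesis 3.1, there exists an adjoint arc such that*
$$-p(t)\in\partial^\sharp V_t\quad\text{for every }t\in[0,\infty).$$

By (2.2), this contains Theorem 3.1 and Corollary 3.2 of [14].

### 3.2 Auxiliary Results

Let $(x_0+y,u)$ be an admissible process on $[s,t]$ with $\|y\|<\varepsilon$. Bellman's inequality for this process, together with equality along the minimizing process, gives
$$V_t(y(t))-V_s(y(s))\ge-\int_s^t[L(\tau,x_0+y,u)-L(\tau,x_0,u_0)]\,d\tau.\tag{3.3}$$
In this subsection optimality enters only through (3.3). The only other properties of $V_t$ that we use are its Lipschitz bound and $V_t(0)=0$.

Fix $T>0$. Let $r$ solve $-\dot r=k_fr+k_L$ with $r(T)=K$, and put $\kappa=-\dot r$. The set
$$\mathscr K=\{p:[0,T]\to\mathbb R^n\text{ absolutely continuous}\mid\|p(T)\|\le K,\ \|\dot p\|\le\kappa\text{ a.e.}\}$$
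is convex and compact in the uniform norm. Its elements satisfy $\|p(t)\|\le r(t)$, so $H_P(t,\cdot,u,p(t))$ has Lipschitz rank $\kappa(t)$. Abbreviate
$$G(t,y,p)=H_P(t,x_0(t)+y,u_0(t),p).$$
We first record a standard closure property.

**Lemma 3.1.** *Let $p_\nu\to p$ in $\mathscr K$ and $0\le\delta_\nu\to0$. If*
$$-\dot p_\nu(t)\in\overline{\rm co}\bigcup_{\|y\|\le\delta_\nu}\partial_yG(t,y,p_\nu(t))\quad\text{a.e.},$$
*then $p$ satisfies (3.1) on $[0,T]$.*

*Proof.* The function $G(t,\cdot,p_\nu(t))-G(t,\cdot,p(t))$ has Lipschitz rank $k_f(t)\|p_\nu(t)-p(t)\|$. For fixed $v$, upper semicontinuity therefore gives
$$\limsup_\nu\langle-\dot p_\nu(t),v\rangle\le G_y^\circ(t,0,p(t);v)\quad\text{a.e.}$$
Fatou's lemma on each subinterval, followed by Lebesgue differentiation, shows that $\langle-\dot p(t),v\rangle$ is a.e. at most the left side. Now let $v$ range over a countable dense set. □

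**Lemma 3.2.** *Some $p\in\mathscr K$ satisfies (3.1) and (3.2) a.e. on $[0,T]$, and $-p(t)\in\partial^\sharp V_t$ for every $t\in[0,T]$.*

*Proof.* Suppose not. Let $\mathscr A$ be the set of solutions of (3.1) in $\mathscr K$. It is compact by Lemma 3.1.

[Step 1: Finitely many violations.] Each $\bar p\in\mathscr A$ has an open neighborhood $O$ in $\mathscr K$ for which one of the following holds with some $\sigma>0$.

(a) There is $\tau\in[0,T]$ such that, for every $R$ and all small $h$, some continuous $d:Rh\bar B\to h\bar B$ satisfies
$$V_\tau(y+d(y))-V_\tau(y)+\langle p(\tau),d(y)\rangle\ge\sigma h\quad(y\in Rh\bar B,\ p\in O).$$

(b) There are a set $S\subset[0,T]$ of positive measure, a measurable selection $u$ of $U$ on $S$, and $M>0$ such that, on $S$,
$$\max\{\kappa,\ \|f(t,x_0,u)-f(t,x_0,u_0)\|,\ |L(t,x_0,u)-L(t,x_0,u_0)|\}\le M,\tag{3.4}$$
$$H_P(t,x_0,u,p)-H_P(t,x_0,u_0,p)\ge2\sigma\quad(p\in O).$$

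Indeed, if $-\bar p(\tau)\notin\partial^\sharp V_\tau$ for some $\tau$, then (a) follows from Definition 2.1. Otherwise $\bar p$ violates (3.2). For an integer $M$, consider the pairs $(t,u)\in\operatorname{graph}U$ with $t\le T$ that satisfy (3.4) and have Hamiltonian difference at least $1/M$ at $\bar p$. By the measurable projection and selection theorems [5, Theorems III.22 and III.23], the projection of this set is measurable and carries a measurable selection. For some $M$ it has positive measure. By (3.4), the difference stays above $1/(2M)$ for $p$ near $\bar p$. This gives (b).

Cover $\mathscr A$ by such neighborhoods $O_1,\dots,O_I$, with data $\tau_i$ or $(S_i,u_i)$ and common constants $\sigma,M$. (The argument also applies if $I=0$.) Passing to subsets of positive measure, make the $S_i$ disjoint. Choose continuous $\theta_i:\mathscr K\to[0,1]$, vanishing outside $O_i$, with $\sum_i\theta_i=1$ on $\mathscr A$.

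Put
$$C=K+I(\sigma+K+r(0))+2\int_0^T\kappa.$$
Fix an integer $N\ge2C/\sigma$, and then set $R=1+IN(1+M)\exp(\int_0^Tk_f)$. Take $h>0$ so small that the maps $d_i$ in (a) exist and
$$(R+1)h<\varepsilon,\qquad 2MRh\le\sigma,\qquad Nh\le\operatorname{meas}S_i.$$

[Step 2: A perturbed state for each $p\in\mathscr K$.] For each index of type (b), let $S_i(p)$ be an initial portion $S_i\cap[0,s]$ of measure $N\theta_i(p)h$. Let $u^p=u_i$ on $S_i(p)$, and $u^p=u_0$ elsewhere.

Let $y^p$ start from $0$ and solve
$$\dot y=f(t,x_0+y,u^p)-f(t,x_0,u_0),$$
except that at each $\tau_i$ it makes the $N$ successive jumps
$$y\longmapsto y+\theta_{ij}d_i(y),\qquad\theta_{ij}=\min\{1,(N\theta_i(p)-j+1)^+\},\quad j=1,\dots,N.$$
Coinciding times are treated in the order of their indices, and $y^p(t)$ denotes the value after all jumps at $t$. For each $i$, at least $N\theta_i(p)-1$ of the coefficients equal $1$, and at most one lies in $(0,1)$.

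The jumps and the changes of control contribute at most $IN(1+M)h$ to the integral inequality for $\|y\|$. Gronwall's inequality gives $\|y^p\|\le Rh$, including all values between successive jumps. The construction is therefore well defined.

If $p'\to p$, the controls $u^{p'}$ and $u^p$ differ on a set whose measure tends to zero. The right sides of the equations are bounded by the integrable function $M+\varepsilon k_f$. Gronwall's inequality and the continuity of the $d_i$ give $y^{p'}\to y^p$ uniformly.

[Step 3: A fixed point.] Let $G_h$ be the convolution of $G$ in $y$ with a smooth probability density supported in $h\bar B$. For $\|y\|\le Rh$ and $\|p\|\le r(t)$,
$$|G_h-G|\le\kappa h,\qquad\|\nabla_yG_h\|\le\kappa,\qquad\nabla_yG_h(t,y,p)\in\overline{\rm co}\!\!\bigcup_{\|y'\|\le(R+1)h}\!\!\partial_yG(t,y',p).\tag{3.5}$$
Moreover, $\nabla_yG_h$ is measurable in $t$ and continuous in $(y,p)$. Thus
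$$\Gamma(p)(t)=-\frac{Ky^p(T)}{\max\{\|y^p(T)\|,h\}}+\int_t^T\!\!\int_0^1\nabla_yG_h(s,\lambda y^p(s),p(s))\,d\lambda\,ds$$
defines a continuous map $\Gamma:\mathscr K\to\mathscr K$. By Schauder's theorem, it has a fixed point $p=p_h$. Write $y=y^p$. Then
$$-\langle\dot p,y\rangle=G_h(t,y,p)-G_h(t,0,p)\quad\text{a.e.}\tag{3.6}$$

[Step 4: The fixed point has little total violation.] Follow the quantity
$$z=V_t(y)+\langle p(t),y\rangle$$
along the perturbed state. It starts at $0$. By the terminal value of $p$, it ends at no more than $Kh$.

Between jumps, (3.3) shows that the increase of $z$ is at least the integral of
$$\big[H_P(t,x_0+y,u^p,p)-G(t,y,p)\big]+\big[G(t,y,p)-G(t,0,p)+\langle\dot p,y\rangle\big].$$
The second bracket is at least $-2\kappa h$, by (3.5) and (3.6). The first vanishes outside the sets $S_i(p)$. If $\theta_i(p)>0$, then $p\in O_i$, so on $S_i(p)$ it is at least $2\sigma-2MRh\ge\sigma$.

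A jump with coefficient $1$ increases $z$ by at least $\sigma h$, by (a). A jump with coefficient in $(0,1)$ decreases it by at most $(K+r(0))h$. Adding these estimates and dividing by $h$ gives $\sigma N\sum_i\theta_i(p_h)\le C$. Hence
$$\sum_i\theta_i(p_h)\le\tfrac12.$$

Let $h\to0$ along any sequence, keeping $N$ and $R$ fixed. A subsequence of $p_h$ converges in $\mathscr K$. By (3.5) and Lemma 3.1, its limit lies in $\mathscr A$, where $\sum_i\theta_i=1$. This is a contradiction. □

### 3.3 Proof of Theorem 3.1

Apply Lemma 3.2 with $T=1,2,\dots$ to obtain arcs $p^T$. By (2.2) and (3.1), $\|p^T\|\le K$ and $\|\dot p^T\|\le Kk_f+k_L$. A diagonal subsequence converges uniformly on compact intervals to a locally absolutely continuous $p$.

Lemma 3.1 gives (3.1). Outside a countable union of null sets, the inequalities expressing (3.2) pass to the limit. Finally, $-p(t)\in\partial^\sharp V_t$ for every $t$, because these sets are closed. □

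## 4 Lower Bound for Adjoint Inclusions

### 4.1 Slopes That Cannot Be Discarded

**Definition 4.1.** A *rule* on a class $\mathscr C\subset\mathscr G_n$ assigns a closed set $Dg\subset\mathbb R^n$ to each $g\in\mathscr C$. It is *valid* if every minimizing process of every problem (P) in $\mathbb R^n$ satisfying Hypothesis 3.1 has an adjoint arc with $-p(t)\in DV_t$ for almost every $t$ such that $V_t\in\mathscr C$.

By Theorem 3.1, $\partial^\sharp$ is valid. Given an orthogonal decomposition $\mathbb R^n=E\oplus F$, we write $x=(\xi,\zeta)$ and $p=(p_E,p_F)$. Either summand may be trivial.

**Definition 4.2.** A vector $q$ is a *saddle slope* of $g\in\mathscr G_n$ if there are such a decomposition and Lipschitz maps $\alpha:E\to F$ and $\beta:F\to E$ with the following properties. They vanish at $0$, their ranks $a,b\ge0$ satisfy $ab<1$, and $\psi=g-\langle q,\cdot\rangle$ satisfies
$$\psi(\xi,\alpha(\xi))\le o(\|\xi\|),\qquad\psi(\beta(\zeta),\zeta)\ge-o(\|\zeta\|).\tag{4.1}$$

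**Theorem 4.1.** *Let $q$ be a saddle slope of $g\in\mathscr G_n$. There is a problem (P) satisfying Hypothesis 3.1, with $\Omega=[0,\infty)\times\mathbb R^n$ and a fixed compact convex control set, such that:*

(i) *the unique minimizing process is $(x_0,u_0)\equiv(0,0)$;*

(ii) *$V_t=g$ as germs for every $t\in[2,3]$;*

(iii) *every adjoint arc satisfies $-p(t)=q$ on $[2,3]$ and $p(t)=0$ on $[5,\infty)$.*

*If $\alpha=\beta=0$, the function $f$ does not depend on the state.*

**Corollary 4.1.** *If $D$ is valid on $\mathscr C$ and $g\in\mathscr C$, then $Dg$ contains the closure of the set of saddle slopes of $g$. If $g$ is concave in $\xi$ and convex in $\zeta$ near $0$, then $Dg\supset\partial g(0)=\partial^\sharp g$.*

*Proof.* The first assertion follows from Theorem 4.1. For the second, write the supergradient inequality in $\xi$ and the subgradient inequality in $\zeta$ at points of differentiability. Passing to limits and convex combinations gives, for every $q\in\partial g(0)$,
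$$g(\xi,0)\le\langle q_E,\xi\rangle,\qquad g(0,\zeta)\ge\langle q_F,\zeta\rangle$$
near $0$. Thus $q$ is a saddle slope with $\alpha=\beta=0$. Taking $D=\partial^\sharp$ and using (2.2) gives the equality. □

**Example 4.1.** Let $g(x)=|x_1|-|x_2|$. Its limiting subdifferential at $0$ is $[-1,1]\times\{-1,1\}$, and its limiting superdifferential is $\{-1,1\}\times[-1,1]$ (see Mordukhovich [12]). Every point of $[-1,1]^2$ is a saddle slope. Taking $q=0$ gives a problem in which, throughout $[2,3]$, every adjoint arc is at distance $1$ from the union of the two limiting sets. Its dynamics are independent of the state, and all its adjoint arcs satisfy the transversality condition $p(t)\to0$.

### 4.2 Proof of Theorem 4.1

The construction makes the data before time $2$ confine $p$ to one cone, and the data after time $3$ confine it to another. When $q=0$, the cones meet only at the origin. We treat this case first, with $g=\psi$.

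[Step 1: The data.] Take a representative of $\psi$ that is globally Lipschitz of rank $K_0$. By (4.1), there is a bounded nondecreasing $\mu\ge0$ with $\mu(0+)=0$ such that
$$\psi(\xi,\alpha(\xi))\le\|\xi\|\mu(\|\xi\|),\qquad\psi(\beta(\zeta),\zeta)\ge-\|\zeta\|\mu(\|\zeta\|).$$
Put $\omega(s)=\int_0^{2s}\mu$. Then $\omega(s)\ge s\mu(s)$. The function $\omega(\|\cdot\|)$ is Lipschitz, and its Clarke gradient at $0$ is $\{0\}$.

Define
$$\psi_1(x)=\psi(\xi,\zeta+\alpha(\xi)),\qquad\psi_2(x)=\omega(\|\xi\|)+K_0\|\zeta\|.$$
For some $C_0>0$ we have $\psi_1\le\psi_2\le\psi_1+C_0\|\cdot\|$. For $w\ge0$, let
$$\ell(x,w)=\max\{\psi_1(x),\psi_2(x)-C_0w\}+(w-\|x\|)^+.$$
Then
$$\ell(x,w)\ge\psi_1(x)=\ell(x,\|x\|),\qquad\ell(x,0)=\psi_2(x),\qquad\ell(0,w)=w.\tag{4.2}$$

The initial state is $0$, and the control is $u=(v,w)\in\bar B\times[0,1]$. With $c=e^{-t}(\|v\|^2+w^2)$, the data are as follows.

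| Time | $f$ | $L$ |
|---|---|---|
| $[0,1)$ | $(0,v_F)$ | $c$ |
| $[1,2)$ | $(\beta(\zeta),0)$ | $c+\omega(\lVert\zeta\rVert)$ |
| $[2,3)$ | $0$ | $c$ |
| $[3,4)$ | $(0,-\alpha(\xi))$ | $c$ |
| $[4,5)$ | $0$ | $\lVert v\rVert^2+\ell(x,w)$ |
| $[5,\infty)$ | $v$ | $c$ |

The ranks $k_f,k_L$ are bounded and vanish after time $5$, and $|L(t,0,u)|$ has an integrable bound. Every control is admissible. By Gronwall's inequality, its cost is Lipschitz in the initial state, uniformly in the control and the initial time. Hence $V$ is finite and Hypothesis 3.1 holds.

[Step 2: The value function.] A trajectory starting from $x$ at a time $t\in[2,3]$ rests at $(\xi,\zeta-\alpha(\xi))$ during $[4,5]$. By (4.2), its cost is at least
$$\psi_1(\xi,\zeta-\alpha(\xi))=\psi(x).$$
For small $x$, equality is attained by taking $v=0$, with $w=\|x(4)\|$ on $[4,5)$ and $w=0$ elsewhere. This proves (ii).

A trajectory starting from $0$ at time $0$ has $x(1)=(0,\zeta)$ and $x(2)=(\beta(\zeta),\zeta)$ for some $\zeta$. Its cost is at least
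$$\int_0^\infty e^{-t}\|v\|^2dt+\omega(\|\zeta\|)+\psi(\beta(\zeta),\zeta)\ge\int_0^\infty e^{-t}\|v\|^2dt.$$
The zero process has cost $0$. Any process of cost $0$ has $v=0$ a.e., hence $x\equiv0$, and then $w=0$ a.e. This proves (i).

[Step 3: The adjoint arcs.] Let $p$ be any adjoint arc. On $[0,1]$, condition (3.2) forces $p_F=0$. On $[1,2]$, condition (3.1) gives $\dot p_E=0$ and $\|\dot p_F\|\le b\|p_E\|$. Therefore
$$\|p_F(2)\|\le b\|p_E(2)\|.$$

On $[5,\infty)$, condition (3.2) forces $p=0$. On $[4,5]$ we have $\dot p\in\partial\psi_2(0)\subset F$, so $p_E(4)=0$. On $[3,4]$ we have $\dot p_F=0$ and $\|\dot p_E\|\le a\|p_F\|$. Therefore
$$\|p_E(3)\|\le a\|p_F(3)\|.$$
Since $p$ is constant on $[2,3]$ and $ab<1$, it vanishes there.

[Step 4: General $q$.] Carry out the construction for $\psi=g-\langle q,\cdot\rangle$. Let $\gamma$ equal $1$ on $[0,3]$, $4-t$ on $[3,4]$, and $0$ afterwards. Replace $L$ by
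$$L-\gamma(t)\langle q,f\rangle-\dot\gamma(t)\langle q,x\rangle.$$
This adds $\gamma(t)\langle q,x\rangle$ to the cost of every process starting from $(t,x)$. It preserves Hypothesis 3.1 and (i), and gives $V_t=g$ on $[2,3]$. By substitution in (3.1) and (3.2), $p$ is an adjoint arc of the new problem exactly when $p+\gamma q$ is one of the old problem. This proves (iii). □

## 5 Necessary and Sufficient Condition for Validity

Let $n\le2$ and $g\in\mathscr G_n^{\rm d}$. Call $q$ *ordinary* if $g'-\langle q,\cdot\rangle$ takes both positive and negative values and, when $n=2$, has exactly two zeros on the unit circle.

**Theorem 5.1.** *Let $n\le2$. A rule $D$ on $\mathscr G_n^{\rm d}$ is valid if and only if $Dg\supset\partial^\sharp g$ for every $g\in\mathscr G_n^{\rm d}$. Moreover, for these germs,*
$$\partial^\sharp g=\operatorname{cl}\{q\mid q\text{ is a saddle slope of }g\}=\operatorname{cl}\{q\mid q\text{ is not ordinary}\}.$$

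*Proof.* Write $\psi=g'-\langle q,\cdot\rangle$. Since $g-g'=o(\|\cdot\|)$, it suffices to check (4.1) for this function.

[Step 1: A slope that is not ordinary is a saddle slope.] If $\psi\ge0$ everywhere, take $E=\{0\}$. If $\psi\le0$ everywhere, take $F=\{0\}$. In the remaining case, $n=2$ and $\psi$ has at least three zeros on the circle.

The intermediate value theorem gives a unit vector $e$ with $\psi(e)=\psi(-e)$. Changing the sign of $\psi$ only exchanges the roles of $E$ and $F$, so assume $\psi(e)\ge0$. We claim that there is a line $F$ through $0$ on which $\psi\ge0$, with a point of $\{\psi\le0\}$ strictly on each side.

If $\mathbb Re$ is not such a line, then $\psi>0$ on one of the open half-circles that it determines. Choose three zeros $z_1,z_2,z_3$, in this order, on the complementary closed half-circle. Then $\psi(-z_2)>0$, and $F=\mathbb Rz_2$ strictly separates $z_1$ from $z_3$. This proves the claim.

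The rays through the two points form the graph of a piecewise linear map $\alpha:E=F^\perp\to F$, and $\psi\le0$ on this graph. Definition 4.2 holds with $\beta=0$.

[Step 2: If all slopes near $q$ are ordinary, then $q\notin\partial^\sharp g$.] The set $\{\psi>0\}$ is an open half-line or an open sector, so it is contractible. By Theorem 2.1, it remains to show that $0\notin\partial\psi(y)$ for $y\ne0$. This is immediate for $n=1$.

Let $n=2$ and suppose $0\in\partial\psi(y)$. After a rotation and a dilation, $y=(1,0)$. Euler's identity $\langle\nabla\psi(x),x\rangle=\psi(x)$ passes to limits and convex combinations, so $\psi(y)=0$. Put $\chi(s)=\psi(1,s)$.

If the difference quotients of $\chi$ near $0$ were bounded away from zero, then $\chi$ would be monotone there. The derivative $\partial\psi/\partial x_2=\chi'(x_2/x_1)$ would have a fixed sign and be bounded away from zero near $y$, contradicting $0\in\partial\psi(y)$. Hence there are $s_\nu\neq s_\nu'$, both tending to $0$, whose difference quotients $m_\nu$ tend to $0$.

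Put $q_\nu=(\chi(s_\nu)-m_\nu s_\nu,\ m_\nu)$. Then $q_\nu\to0$, and $\psi-\langle q_\nu,\cdot\rangle$ vanishes on the rays through $(1,s_\nu)$ and $(1,s_\nu')$. Since $q$ is ordinary, $\psi$ changes sign at its other zero on the circle. For large $\nu$, this gives a third zero of $\psi-\langle q_\nu,\cdot\rangle$. Thus $q+q_\nu$ is not ordinary, a contradiction.

[Step 3: Conclusion.] For every valid $D$, Steps 1 and 2 and Corollary 4.1 give
$$\partial^\sharp g\subset\operatorname{cl}\{q\text{ not ordinary}\}\subset\operatorname{cl}\{\text{saddle slopes}\}\subset Dg.$$
By Theorem 3.1, every rule containing $\partial^\sharp$ is valid. Taking $D=\partial^\sharp$ gives the equalities. □

The characterization is insensitive to how time is quantified. Theorem 3.1 supplies one arc for all times, while Theorem 4.1 applies even if a different arc may be chosen at each time.

**Example 5.1.** For $0<\delta<1$, let
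$$g(x)=(\delta x_1-|x_2|)^++(\delta x_2-|x_1|)^+.$$
We claim that $\partial^\sharp g=T_1\cup T_2$, where
$$T_1=\operatorname{co}\{0,(\delta,1),(\delta,-1)\},\qquad T_2=\operatorname{co}\{0,(1,\delta),(-1,\delta)\}.$$
For $q\in T_1$, the function $g-\langle q,\cdot\rangle$ is nonnegative at $(\pm1,0)$ and nonpositive at $(1,\pm\delta)$. Hence $q$ is a saddle slope. The case of $T_2$ is symmetric.

For $y\neq0$, the set $\partial g(y)$ lies in the edges of the two triangles. Thus, for $q\notin T_1\cup T_2$, the angular derivative of $g-\langle q,\cdot\rangle$ has a fixed sign and is bounded away from zero near each zero on the circle. All zeros are therefore sign changes, and their number is locally constant in $q$. The complement of $T_1\cup T_2$ is connected, and the number is two for large $q$. This proves the claim.

The area of $\partial^\sharp g$ is at most $2\delta$, whereas $\partial g(0)=\operatorname{co}(T_1\cup T_2)$ has area at least $2$.

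## A The Restrictions in Theorem 5.1

### A.1 Directional Differentiability

**Theorem A.1.** *For every $n\ge1$, there is no smallest valid rule on $\mathscr G_n$.*

*Proof.* Fix a sequence $h_\nu\downarrow0$, and restrict $h$ in Definition 2.1 to its terms. The resulting sets are closed and satisfy (2.2). They form a valid rule, because the proof of Lemma 3.2 allows $h$ to tend to zero along any prescribed sequence.

Consider the Lipschitz germ $g(x)=x_1\sin\log\log(1/|x_1|)$, with value $0$ when $x_1=0$. Given $c\in\{-1,1\}$, choose $h_\nu$ with $\sin\log\log(1/h_\nu)=c$. Then $g(h_\nu y)/h_\nu\to cy_1$ pointwise, and hence uniformly on bounded sets. Constant maps $d$ show that the corresponding rule assigns to $g$ a subset of $\{(c,0,\dots,0)\}$.

Two valid rules therefore have disjoint values at $g$. But a valid rule is nonempty at $g$. Indeed, for a globally Lipschitz representative, the problem with $f=0$ and $L=g(x)\mathbf 1_{[1,2]}(t)$ has $V_t=g$ on $[0,1]$. □

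### A.2 Dimension of the State Space

**Theorem A.2.** *The rule $g\mapsto-\partial^\sharp(-g)$ is valid on $\mathscr G_n$ for every $n$. If $n\ge6$, it omits a point of $\partial^\sharp g$ for some piecewise linear $g$.*

*Proof.* On $[0,T]$, consider the reversed data $-f(T-t,\cdot,\cdot)$, $L(T-t,\cdot,\cdot)$ and $U(T-t)$, with the reversed reference process. The functions $-V_{T-t}$ satisfy (3.3) for this system, so Lemma 3.2 gives an arc $\tilde p$. Then $p(t)=-\tilde p(T-t)$ satisfies (3.1), (3.2) and $p(t)\in\partial^\sharp(-V_t)$. The limit argument of Section 3.3 proves validity.

For the second assertion we use a construction going back to Newman [13]. Let $X$ be a finite acyclic two-dimensional complex that is not simply connected, such as a triangulated presentation complex of $\langle a,b\mid a^5=b^3=(ab)^2\rangle$. Since $n-1\ge5$, it embeds piecewise linearly in the boundary $\Sigma$ of $[-1,1]^n$. The complement $\Sigma\setminus X$ is acyclic by Alexander duality and simply connected by general position. It is therefore contractible.

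Triangulate $\Sigma$ so that $X$ is a full subcomplex. Let $g$ be linear on the cone over each simplex, with value $1$ at the vertices of $X$ and $-1$ at all other vertices. Linear deformation within simplices shows that $\{g>0\}$ is homotopy equivalent to $X$, and $\{g<0\}$ to $\Sigma\setminus X$.

For $y\ne0$, take a vertex $v$ of the smallest simplex whose cone contains $y$. Every $q\in\partial g(y)$ satisfies $\langle q,v\rangle=g(v)\neq0$. Theorem 2.1 therefore gives $0\notin\partial^\sharp(-g)$.

Suppose also that $0\notin\partial^\sharp g$. By homogeneity, there is $\sigma>0$ such that every ball $R\bar B$ carries a continuous map $\eta$ with
$$\|\eta(y)-y\|\le1,\qquad g(\eta(y))\ge g(y)+\sigma.$$
Take any loop in $\{g>0\}$. Dilate it until $g$ exceeds its own Lipschitz rank along the loop, and extend it to a map $\Phi$ of the disc into $\mathbb R^n$. Choose $N$ with $g\circ\Phi+N\sigma>0$, and take $R=\max\|\Phi\|+N$.

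Then $\eta^N\circ\Phi$ maps the disc into $\{g>0\}$. The straight homotopies between successive iterates of the loop also stay in $\{g>0\}$. Hence this set is simply connected, contradicting the choice of $X$. Thus $0\in\partial^\sharp g$. □

We do not know whether $\partial^\sharp$ is the smallest valid rule on $\mathscr G_n^{\rm d}$ for $n=3,4,5$, or whether a smallest valid rule on $\mathscr G_n^{\rm d}$ exists for any $n\ge3$.
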